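\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,times,geometry,enumitem,hyperref}
\setlist[enumerate]{itemsep=0mm,label=(\alph*)}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\om}{\omega}
\newcommand{\dg}{d_\Gamma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diff}{\,\mathrm{d}}

\title{On the Critical Order of Memory for Products of Invertible Random Matrices}
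\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let matrices be drawn from a finite, strongly irreducible, contracting family in $GL(d,\R)$, with positive probabilities that depend continuously on the entire past. Let $v_n$ be the largest change in a log-probability that can be caused by the history more than $n$ steps ago. If $\limsup\sqrt n\,v_n<2\sqrt2$, we prove that the top Lyapunov exponent is simple, that directions contract exponentially, and that the transfer operator has a unique invariant measure, which is proper. The order $n^{-1/2}$ is critical. For every family whose products can undo each element of the generated group up to bounded distortion, we construct positive probabilities with $v_n=O(n^{-1/2})$ under which all the Lyapunov exponents coincide. In $SL(2,\R)$ both results apply to an open set of families that is dense among those that are not uniformly hyperbolic. We do not determine the critical constant.
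\end{abstract}

\section{Introduction}
\label{sec:intro}
The theory of random matrix products rests on the principle that algebra and a little randomness together force hyperbolicity. For independent matrices from a finite, strongly irreducible, contracting family, the top Lyapunov exponent is simple, and the stationary distribution of directions gives no mass to hyperplanes, whatever positive probabilities are used \cite{Furstenberg,GR}. Le Page \cite{LePage} turned this into a contraction estimate for the transfer operator, from which the limit theorems of the subject follow \cite{BL}.

Independence is not essential. Markovian products were treated in \cite{Guivarch,Bougerol}, among other places. There is a positivity criterion for stationary sequences \cite{Ledrappier}, and there are simplicity criteria for measures with local product structure \cite{BV,AV}. These criteria are applied through some form of absolute continuity between the laws of the future given different pasts. Wang and Steinsaltz \cite{WS}, who developed the transfer operator for Markovian products of invertible matrices, traced where the Markov property enters. They found that one step needs only conditional probabilities bounded away from zero, and they singled out properness of the invariant measure as the main obstacle to treating more general shifts.

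This leaves the question of how much memory the theory can bear. A lower bound on the conditional probabilities does not suffice. A nearest-neighbour walk on a free group with a strong bias towards the identity is positive recurrent, and so its stationary increments have zero exponent. That walk, however, depends discontinuously on its remote past. When the dependence is continuous, it is measured by the variations $v_n$ of Definition~\ref{defn:kernel}. Square-summable variations give the absolute continuity just mentioned \cite{JO}, but that argument gives nothing when $v_n$ is of order $n^{-1/2}$.

Here we show that the theory survives into the order $n^{-1/2}$, and that it breaks down within this order. We consider finite families of invertible matrices, chosen with positive, continuous conditional probabilities, and we write $\kappa=\limsup\sqrt n\,v_n$. We prove the following.
\begin{enumerate}
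\item If the family is strongly irreducible and contracting, and $\kappa<2\sqrt2$, then the top exponent is simple and Le Page's contraction estimate holds, uniformly in the past (Theorem~\ref{thm:contraction}). The constant $2\sqrt2$ serves for all dimensions and all such families.
\item Under the same hypotheses the iterates of the transfer operator converge, and its unique invariant measure is proper (Theorem~\ref{thm:invariant}). Furstenberg's formula and exponential large deviation bounds hold (Theorem~\ref{thm:formula}).
\item If the family is \emph{returning} (Definition~\ref{defn:returning}), for instance if it is closed under inversion, then there are probabilities with $\kappa<\infty$ for which all the exponents are equal. The logarithm of the condition number of the $n$-th product is then almost surely $O((\log n)^2)$ (Theorem~\ref{thm:collapse}).
\item For an open dense set of families in $SL(2,\R)$, either the family is uniformly hyperbolic, or it satisfies the algebraic hypotheses of both (a) and (c) (Corollary~\ref{cor:sl2}).
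\end{enumerate}

The contraction estimate is proved in Section~\ref{sec:products} and applied to the transfer operator in Section~\ref{sec:to}. The construction for (c) occupies Section~\ref{sec:collapse}, and can be read independently.

Several ideas are borrowed. The order $n^{-1/2}$ is familiar from a different problem, the uniqueness of the stationary law of the driving process. Uniqueness was proved for $\kappa=0$ in \cite{JOP} and for $\kappa<2$ in \cite{BCJO}, and it can fail for variations in $\ell^{2+\epsilon}$ \cite{BHS}. We take from \cite{JOP,BCJO} the use of repeated trials whose durations have a heavy tail. Our finite set of nearly rank-one words goes back to \cite{AMS}, and Lemma~\ref{lem:insertion} is a variant of the pivoting method of Gou\"ezel \cite{Gouezel}, which P\'eneau \cite{Peneau} developed for independent matrices. The construction for (c) stores information in weak biases on many scales, as in \cite{BK,BHS}, and it corrects errors hierarchically, in the spirit of \cite{Gacs}.

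What replaces the Markov property in (a) is that the process occasionally forgets a word that it has just written. We cannot make it forget for ever. We show instead that, once in about $L$ steps, a word is hidden from the next $L$ letters, at a cost bounded independently of the number of possible words. The contraction gained from a hidden word can be made as strong as we please by increasing that number, and so it outweighs the cost.

\section{Notation and Definitions}
\label{sec:notation}
Let $\K=\{1,\dots,k\}$, where $k\ge2$. A \emph{past} is a sequence $x=(\dots,x_{-1},x_0)$ of letters of $\K$, and $\Omega^-$ is the compact space of pasts. We write $xy$ for the past $x$ followed by the finite word $y$.

\begin{defn}\label{defn:kernel}
A \emph{kernel} is a continuous, strictly positive function $p(a\mid x)$ on $\K\times\Omega^-$ with $\sum_ap(a\mid x)=1$. (It is also called a $g$-function or Doeblin function.) For $n\ge0$ put
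\[
v_n=\sup\bigl\{|\log p(a\mid xy)-\log p(a\mid x'y)| : a\in\K,\ x,x'\in\Omega^-,\ y\in\K^n\bigr\},
\]
and let $\kappa(p)=\limsup_{n\to\infty}\sqrt n\,v_n$.
\end{defn}

As $v_n$ is non-increasing, $\sum v_n^2<\infty$ implies $\kappa(p)=0$. We denote by $\mP_x$ the law of the sequence $\om_1,\om_2,\dots$ in which $\om_t$ has conditional distribution $p(\cdot\mid x\om_1\cdots\om_{t-1})$, and by $\mP_x(y)$ the probability that this sequence begins with $y$. A \emph{stationary law} is a shift-invariant probability $\mP$ on $\K^{\mathbb Z}$ with conditional probabilities $p$. At least one exists, by compactness.

Fix a family $M_1,\dots,M_k\in GL(d,\R)$, where $d\ge2$. For a word $w=a_1\cdots a_n$ put $M_w=M_{a_n}\cdots M_{a_1}$. Norms are Euclidean, and we write
\[
\Pi_n=M_{\om_1\cdots\om_n},\qquad K=\max_a\max\{\log\|M_a\|,\log\|M_a^{-1}\|\},\qquad \chi(G)=\|G\|\,\|G^{-1}\|.
\]
The projective space $\X=\R P^{d-1}$ carries the metric $\delta(u,u')=\|u\wedge u'\|/(\|u\|\,\|u'\|)$. Its points are represented by unit vectors where convenient.

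\begin{defn}
The \emph{Lyapunov exponents} of a stationary law are
\[
\gamma_i=\lim_{n\to\infty}\frac1n\mE\log\sigma_i(\Pi_n),
\]
where $\sigma_1\ge\dots\ge\sigma_d$ denote the singular values.
\end{defn}

\begin{defn}
The family is \emph{strongly irreducible} if it preserves no finite union of non-zero proper subspaces. It is \emph{contracting} if some limit of matrices $M_w/\|M_w\|$ has rank one.
\end{defn}

\begin{defn}\label{defn:returning}
Let $\Gamma$ be the group generated by the family. The family is \emph{returning} if there is a constant $K_*$ such that, for every $G\in\Gamma$, some non-empty word $w$ satisfies $\chi(M_wG)\le K_*$.
\end{defn}

A family is returning if it is closed under inversion, or if its products form a dense subset of $SL(d,\R)$. For example, $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$, $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ and their inverses form a strongly irreducible, contracting and returning family.

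\section{Products of Matrices with Long Memory}
\label{sec:products}
The aim of this section is Theorem~\ref{thm:contraction}. We first prove a lemma that concerns only the matrices, and then one that concerns only the kernel.

\subsection{Inserting Independent Words}

\begin{lemma}\label{lem:insertion}
Suppose the family is strongly irreducible and contracting, and let $0<\rho<1$. There are a finite set $\cW$ of words of equal length and a constant $c_1>0$ with the following property. Let $w_0,\dots,w_m$ be any fixed words, let $s_1,\dots,s_m$ be independent and uniform on $\cW$, and let $n$ be the length of $w=w_0s_1w_1\cdots s_mw_m$. Then, for all unit vectors $u,u'$ and unit linear forms $f$,
\[
\mE\,\delta(M_wu,M_wu')\le\rho^m,\qquad \mP\bigl\{|f(M_wu)|<c_1e^{-Kn}\bigr\}\le\rho^m.
\]
\end{lemma}

\begin{proof}
Choose $N$ with $8(2d/N)^{1/3}\le\rho/2$. Let $u_0\otimes f_0$ be a rank-one limit of normalised products. The orbit $\{M_wu_0\}$ lies in no finite union of proper subspaces, since the smallest such union would be invariant. Passing to annihilators, we see that the same is true of $\{f_0M_w\}$. Hence we can choose successively, from these orbits and up to scalars, unit vectors $u_1,\dots,u_N$ and unit forms $f_1,\dots,f_N$ such that any $d$ of the vectors are independent, any $d$ of the forms are independent, and $f_j(u_j)\ne0$. By compactness there is $\epsilon>0$ such that, for every non-zero vector $z$ and every non-zero linear map $V$ on $\R^d$,
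\begin{equation}\label{eq:general}
\#\{j:|f_j(z)|<\epsilon\|z\|\}<d,\qquad \#\{j:\|Vu_j\|<\epsilon\|V\|\}<d.
\end{equation}

Take $0<\eta\le\epsilon^2/2$ with $(4\eta/\epsilon^4)^{1/3}\le\rho/2$. Each $u_j\otimes f_j$ is a limit of normalised products. Since $f_j(u_j)\ne0$, a normalised product sufficiently close to it has a simple dominant eigenvalue, and all its high powers lie, after normalisation, within $\eta$ of $\pm u_j\otimes f_j$. We choose the powers so that the $N$ resulting words have equal length. They are distinct if $\eta$ is small, and they form $\cW$. We write $u_s,f_s$ for the vector and form belonging to $s\in\cW$.

We may assume that $m\ge1$. Let $z_i,z_i'$ be the images of $u,u'$ under the part of $w$ that precedes $s_i$. Let $Z$ be the set of indices $i$ for which $|f_{s_i}(z_i)|<\epsilon\|z_i\|$ or $|f_{s_i}(z'_i)|<\epsilon\|z'_i\|$. Revealing the $s_i$ in increasing order and using \eqref{eq:general}, we get
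\[
\mP\{|Z|\ge m/3\}\le2^m(2d/N)^{m/3}.
\]

Now fix a \emph{deterministic} set $Z_0\subset\{1,\dots,m\}$, and examine the indices in decreasing order. Let $V_i$ be the matrix of the part of $w$ strictly between $s_i$ and the most recently accepted word, or of the whole part after $s_i$ if no word has yet been accepted. Put $i$ in the set $Y(Z_0)$ if $\|V_iu_{s_i}\|<\epsilon\|V_i\|$, and \emph{accept} $i$ if $i\notin Z_0\cup Y(Z_0)$. The matrix $V_i$ depends only on $s_{i+1},\dots,s_m$, so \eqref{eq:general} gives $\mP\{|Y(Z_0)|\ge m/3\}\le2^m(d/N)^{m/3}$. We sum over the $2^m$ sets $Z_0$. Outside an event of probability at most
\[
2^m(2d/N)^{m/3}+4^m(d/N)^{m/3}\le(\rho/2)^m,
\]
the procedure with $Z_0=Z$ therefore accepts more than $m/3$ indices.

For an accepted index we have
\begin{equation}\label{eq:aligned}
\|V_iM_{s_i}z_i\|\ge(\epsilon^2-\eta)\|V_i\|\,\|M_{s_i}\|\,\|z_i\|\ge\tfrac12\epsilon^2\|V_i\|\,\|M_{s_i}\|\,\|z_i\|,
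\end{equation}
and similarly for $z_i'$. Also $\|\wedge^2(V_iM_{s_i})\|\le\eta\|V_i\|^2\|M_{s_i}\|^2$. Thus $V_iM_{s_i}$, which carries the two vectors to the next accepted word or to the end of $w$, multiplies their projective distance by at most $4\eta/\epsilon^4$. The final distance is at most $(\rho/2)^m$, and the first inequality follows.

For the second, run the same procedure with $f$ included as the final factor of the product. Applying \eqref{eq:aligned} to the largest accepted index gives $|f(M_wu)|\ge\frac12\epsilon^2e^{-Kn}$. So we may take $c_1=\epsilon^2/2$.
\end{proof}

\subsection{A Law without a Past}
Let $\mQ$ be the law on $\K^{\mathbb N}$ under which, after the word $y$, the next letter is $a$ with probability proportional to
\[
\Bigl(\sup_{h\in\Omega^-}p(a\mid hy)\,\inf_{h\in\Omega^-}p(a\mid hy)\Bigr)^{1/2}.
\]
For a past $h$ and a sequence $y_1,y_2,\dots$ put $\Lambda^h_m=\mQ(y_1\cdots y_m)/\mP_h(y_1\cdots y_m)$, with $\Lambda_0^h=1$. The next lemma is the source of the constant $2\sqrt2$.

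\begin{lemma}\label{lem:neutral}
Suppose $\kappa(p)<2\sqrt2$. There are $\beta,c_0\in(0,1)$ such that, for every past $h$ and all $0\le n\le L$,
\[
\mQ\Bigl\{\frac{\Lambda^h_m}{\Lambda^h_L}\ge c_0\Bigl(\frac{m+1}{L+1}\Bigr)^{\beta}\text{ for all }n\le m\le L\Bigm| y_1,\dots,y_n\Bigr\}\ge\frac34 .
\]
\end{lemma}

\begin{proof}
Choose $\kappa(p)^2/8<\beta_0<\beta<1$. There is a constant $C_0$ such that
\[
\sum_{m\le i<L}v_i^2\le8\beta_0\log\frac{L+1}{m+1}+C_0\qquad(0\le m\le L).
\]
Given $y_1,\dots,y_i$, the increment $\xi_i=\log(\Lambda^h_{i+1}/\Lambda^h_i)$ ranges over an interval of length at most $v_i$, and $e^{-\xi_i}$ has mean $1$ under $\mQ$. By Hoeffding's lemma, the conditional mean of $\xi_i$ is at most $v_i^2/8$.

For $j\ge1$ let $I_j$ be the set of $m\in[n,L]$ with $j-1\le\log\frac{L+1}{m+1}<j$. Put $t=\log(1/c_0)-C_0-1$, which is positive if $c_0$ is small. If the required inequality fails at some $m\in I_j$, then the sum of the centred increments from $m$ to $L$ exceeds $(\beta-\beta_0)j+t$. The martingale of centred increments started at $\min I_j$ must then reach half of this amount in absolute value. By the maximal form of the Azuma--Hoeffding inequality, this has conditional probability at most
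\[
2\exp\Bigl(-\frac{((\beta-\beta_0)j+t)^2}{2(8j+C_0)}\Bigr).
\]
The sum over $j$ tends to $0$ as $t\to\infty$, so it is at most $1/4$ for small $c_0$.
\end{proof}

\subsection{Contraction}

\begin{prop}\label{prop:main}
Suppose the family is strongly irreducible and contracting, and $\kappa(p)<2\sqrt2$. There are $C,c,c_1>0$ such that, for every past $x$, every $n$, all unit vectors $u,u'$ and all unit forms $f$,
\[
\mE_x\,\delta(\Pi_nu,\Pi_nu')\le Ce^{-cn},\qquad \mP_x\bigl\{|f(\Pi_nu)|<c_1e^{-Kn}\bigr\}\le Ce^{-cn}.
\]
\end{prop}

\begin{proof}
The order in which the constants are chosen matters. With $\beta,c_0$ from Lemma~\ref{lem:neutral}, put $D=4/(3c_0)$ and $K_0=4D/(1-\beta)$. Choose $\lambda>0$ and $K_1\ge1$ such that, for non-negative random variables $Y$,
\begin{equation}\label{eq:tail}
\mP\{Y>j(2K_0+2)\}\le2^{-j}\ \text{ for all }j\ge1\quad\Longrightarrow\quad \mE\bigl[(1+Y)^8e^{\lambda Y}\bigr]\le K_1 .
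\end{equation}
These constants depend only on $p$. Now apply Lemma~\ref{lem:insertion} with $\rho=1/(2DK_1)$, obtaining $c_1$ and a set $\cW$ of $N$ words of length $\ell$. Put $\pi=(\min p)^\ell$. Finally, choose $L$ so large that $\ell\le\pi L^{1-\beta}$, and that $v_i^2\le8/(i+1)$ for $i\ge L$.

\emph{Attempts.} An \emph{attempt} from a past $h$ draws letters according to $\mP_h$, and uses two further independent variables $U,U'$, uniform on $(0,1)$. It first draws a word $s$ of length $\ell$. It stops and fails unless $s\in\cW$ and $U\le\pi/(N\mP_h(s))$. It then draws letters $y_1,y_2,\dots$, and it stops and fails at the first $m\le L$ with $(m+1)^{-\beta}\Lambda^{hs}_m<U'$. If there is no such $m$, it stops after $y_L$ and succeeds. For $s\in\cW$, the probability of drawing $sy_1\cdots y_m$ without failing is
\begin{equation}\label{eq:attempt}
\frac\pi N\,\mQ(y_1\cdots y_m)\min_{0\le i\le m}(i+1)^{-\beta}\frac{\Lambda^{hs}_i}{\Lambda^{hs}_m}\ \le\ \frac\pi N\,(m+1)^{-\beta}\,\mQ(y_1\cdots y_m).
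\end{equation}
This has three consequences, all uniform in $h$.
\begin{enumerate}[label=(\roman*)]
\item The mean duration is at most $\ell+\pi\sum_{m<L}(m+1)^{-\beta}\le2\pi L^{1-\beta}/(1-\beta)$.
\item By Lemma~\ref{lem:neutral}, the probability of success is at least $\pi(L+1)^{-\beta}/D$.
\item By (ii) and \eqref{eq:attempt}, the law of $(s,y)$ given success is at most $D$ times the product of the uniform law on $\cW$ and the law $\mQ$ on $\K^L$.
\end{enumerate}

\emph{A process that forgets.} Define a law $\mP'$ by running attempts one after another from a \emph{working past}. The working past is initially $x$, and each letter drawn is appended to it. After a success with output $sy$, however, it is replaced by $xy$. The sequence $\om$ consists of all the letters drawn. The ends of the successful attempts divide it into \emph{cycles}, of lengths $\tau_1,\tau_2,\dots$.

By (i) and (ii), the mean time from the start of any attempt to the end of its cycle is at most $K_0L$. So this time exceeds $2K_0L$ with probability at most $1/2$. No attempt lasts longer than $2L$, so we can iterate this bound. It follows that $\tau_i/L$ satisfies the hypothesis of \eqref{eq:tail}, conditionally on the earlier cycles.

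Let $\Phi$ be either $\delta(\Pi_nu,\Pi_nu')$ or the indicator of $\{|f(\Pi_nu)|<c_1e^{-Kn}\}$. Let $h_t$ be the working past from which $\om_t$ is drawn, and put
\[
r_t=\frac{p(\om_t\mid x\om_1\cdots\om_{t-1})}{p(\om_t\mid h_t)}.
\]
Condition on all the variables $U,U'$. Then $h_t$ is a function of the earlier letters, and hence $\mE_x\Phi=\mE'[r_1\cdots r_n\Phi]$. In the first cycle $r_t=1$, and we set $e_t=0$. If $\om_t$ is the $(i+1)$-th letter of a later cycle, the two pasts share their last $L+i$ letters, and we set $e_t=v_{L+i}$. Given the earlier letters, $r_t$ has mean $1$ and lies in $[e^{-e_t},e^{e_t}]$. Its conditional second moment is therefore at most $2\cosh e_t-1\le\exp(e_t^2)$. With $V=\sum_{t\le n}e_t^2$ we obtain $\mE'[(r_1\cdots r_n)^2e^{-V}]\le1$. Since $0\le\Phi\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
(\mE_x\Phi)^2\le\mE'[e^V\Phi].
\end{equation}
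Let $E_m$ be the event that exactly $m$ cycles have ended by time $n$. A cycle of length $\tau$ contributes at most $8\log(1+\tau/L)$ to $V$. As $\tau_1+\dots+\tau_{m+1}>n$ on $E_m$, we have there
\begin{equation}\label{eq:cost}
e^V\le e^{-\lambda n/L}\,\Psi_m,\qquad\text{where }\Psi_m=\prod_{i=1}^{m+1}(1+\tau_i/L)^8e^{\lambda\tau_i/L}.
\end{equation}

\emph{Independent words.} Define $\mP''$ in the same way as $\mP'$, except that the output $(s,y)$ of each success is replaced by a fresh sample from the product law in (iii). The law of the first $m+1$ cycles under $\mP'$ is at most $D^{m+1}$ times their law under $\mP''$. The bound on the cycle lengths is unchanged, so $\mE''\Psi_m\le K_1^{m+1}$.

Under $\mP''$, the words $s_1,\dots,s_m$ from the first $m$ successes are uniform, mutually independent, and independent of all other outputs, because they have been erased from the working past. Conditioning on the other outputs fixes $E_m$ and $\Psi_m$, and on $E_m$ it puts $\om_1\cdots\om_n$ in the form required by Lemma~\ref{lem:insertion}. So \eqref{eq:CS} and \eqref{eq:cost} give
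\begin{align*}
(\mE_x\Phi)^2&\le e^{-\lambda n/L}\sum_{m\ge0}D^{m+1}\,\mE''[\Psi_m\Phi\one_{E_m}]\\
&\le e^{-\lambda n/L}\sum_{m\ge0}(DK_1)^{m+1}\rho^m=2DK_1e^{-\lambda n/L}.\qedhere
\end{align*}
\end{proof}

\begin{thm}\label{thm:contraction}
Suppose the family is strongly irreducible and contracting, and $\kappa(p)<2\sqrt2$. Then $\gamma_1>\gamma_2$ for every stationary law. Moreover, there are $\alpha,C,c>0$ such that, for every past $x$, every $n$ and all unit vectors $u,u'$,
\begin{align}
\mE_x\bigl[\delta(\Pi_nu,\Pi_nu')^\alpha\bigr]&\le Ce^{-cn}\,\delta(u,u')^\alpha,\label{eq:lepage}\\
\mE_x\Bigl[\sup_{m}\bigl(\|\Pi_m\|/\|\Pi_mu\|\bigr)^\alpha\Bigr]&\le C.\label{eq:distortion}
\end{align}
\end{thm}

\begin{proof}
Let $e_1,\dots,e_d$ be the standard basis, and put $G(u)=\sup_m\|\Pi_m\|/\|\Pi_mu\|$. The functions $u\mapsto\log(\|M_au\|/\|u\|)$ are Lipschitz on $\X$, and $\|\Pi_m\|\le\sum_i\|\Pi_me_i\|$. Hence
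\[
\log G(u)\le\log d+C\max_i\Sigma_i,\qquad\text{where }\Sigma_i=\sum_{t\ge0}\delta(\Pi_tu,\Pi_te_i).
\]
If $\Sigma_i>n+1$, then the terms with $t\ge n$ sum to more than $1$. By Proposition~\ref{prop:main} this has probability $O(e^{-cn})$. So $\mE_xG(u)^{3\alpha}$ is bounded, uniformly in $x$ and $u$, for some $\alpha\in(0,1/3]$. This gives \eqref{eq:distortion}.

Next put $\Delta_n=\sum_{i<j}\delta(\Pi_ne_i,\Pi_ne_j)$, so that $\mE_x\Delta_n=O(e^{-cn})$. Since $\|\wedge^2\Pi_n\|\le\|\Pi_n\|^2\Delta_n$, we have
\[
\frac{\sigma_2(\Pi_n)}{\sigma_1(\Pi_n)}\le\Delta_n,\qquad \delta(\Pi_nu,\Pi_nu')\le G(u)\,G(u')\,\Delta_n\,\delta(u,u').
\]
The first bound and Jensen's inequality give $\gamma_1>\gamma_2$. The second bound and H\"older's inequality give \eqref{eq:lepage}.
\end{proof}

\begin{rmk}
If the products are Zariski dense in $SL(d,\R)$, then the exterior powers of orders $1,\dots,d-1$ are strongly irreducible and contracting \cite{GM}. Applying the theorem to each of them gives $\gamma_1>\gamma_2>\dots>\gamma_d$ whenever $\kappa(p)<2\sqrt2$.
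\end{rmk}

\section{Transfer Operators}
\label{sec:to}
For a continuous real function $\varphi$ on $\Omega^-\times\X$, define
\[
(\cL\varphi)(x,u)=\sum_{a\in\K}p(a\mid x)\,\varphi(xa,M_au).
\]
For a Markovian kernel this is the operator $\cL_0$ of \cite{WS}. Its iterates are given by $\cL^n\varphi(x,u)=\mE_x\varphi(x\om_1\cdots\om_n,\Pi_nu)$. The intervals $[\min\cL^n\varphi,\max\cL^n\varphi]$ are nested, and we denote their lengths by $\osc\cL^n\varphi$.

We begin with functions of the past alone. The proof uses the block coupling of \cite{JOP,BCJO}, with Lemma~\ref{lem:neutral} in place of their Hellinger estimate.

\begin{lemma}\label{lem:base}
If $\kappa(p)<2\sqrt2$ and $\varphi$ is continuous on $\Omega^-$, then $\osc\cL^n\varphi\to0$. In particular, the stationary law is unique.
\end{lemma}

\begin{proof}
Choose an integer $R$ so large that $q=c_0R^{-\beta}/2$ satisfies $qR\ge2$. Suppose two pasts end in the same word $y$ of length $R^j-1$, and consider the laws of their next $R^{j+1}-R^j$ letters. By Lemma~\ref{lem:neutral}, both laws dominate $c_0R^{-\beta}\mQ(\cdot\mid y)$ on a common set of $\mQ(\cdot\mid y)$-measure at least $1/2$. They can therefore be coupled so that the letters agree on a designated event of probability exactly $q$.

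A \emph{trial} performs these couplings for $j=0,\dots,J-1$, stopping as soon as a designated event fails. Its mean duration is at most $\sum_{j<J}q^jR^{j+1}\le2q^{J-1}R^J$. With probability $q^J$ it produces $R^J-1$ common letters. Given $n_0$, take $R^J\ge2n_0$ and repeat trials indefinitely. By the renewal--reward theorem, the times that lie at least $n_0$ steps into a wholly successful trial have long-run proportion at least $q/4$. The law of the successes and failures does not depend on the initial pasts. Hence there is a time $n$ at which, for any two initial pasts, the last $n_0$ letters agree with probability at least $q/5$.

Letting $n_0\to\infty$ and using uniform continuity, we obtain $\lim_n\osc\cL^n\varphi\le(1-q/5)\osc\varphi$. Replacing $\varphi$ by $\cL^m\varphi$ and letting $m\to\infty$ shows that the limit is $0$.
\end{proof}

\begin{thm}\label{thm:invariant}
Suppose the family is strongly irreducible and contracting, and $\kappa(p)<2\sqrt2$. Then $\cL$ has a unique invariant probability measure $\nu$, and $\cL^n\varphi\to\int\varphi\diff\nu$ uniformly for every continuous $\varphi$. There are $C,\theta>0$ such that, for every unit form $f$ and every $t>0$,
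\[
\nu\{(x,u):|f(u)|<t\}\le Ct^\theta .
\]
In particular $\nu$ is proper, that is, it gives no mass to any projective hyperplane.
\end{thm}

\begin{proof}
Fix $u_0\in\X$. By Proposition~\ref{prop:main} and uniform continuity, $\cL^m\varphi(x,u)-\cL^m\varphi(x,u_0)\to0$ uniformly. Applying Lemma~\ref{lem:base} to $\cL^m\varphi(\cdot,u_0)$ for large $m$, we see that $\osc\cL^n\varphi\to0$. So $\cL^n\varphi$ converges uniformly to a constant. This constant is a positive linear functional of $\varphi$, and it defines the unique invariant measure.

For $t=c_1e^{-2Kn}$, invariance and Proposition~\ref{prop:main} give
\[
\nu\{|f(u)|<t\}=\int\mP_x\bigl\{|f(\Pi_nu)|<t\|\Pi_nu\|\bigr\}\diff\nu\le Ce^{-cn}.
\]
The bound for all $t$ follows, with $\theta=c/(2K)$.
\end{proof}

\begin{thm}\label{thm:formula}
Under the hypotheses of Theorem~\ref{thm:invariant},
\[
\gamma_1=\int\sum_{a}p(a\mid x)\log\|M_au\|\ \nu(\mathrm dx,\mathrm du).
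\]
For each $\epsilon>0$ there are $C,c>0$ such that, for every past $x$, every unit vector $u$ and every $n$,
\[
\mP_x\bigl\{\bigl|\log\|\Pi_nu\|-n\gamma_1\bigr|>\epsilon n\bigr\}\le Ce^{-cn}.
\]
\end{thm}

\begin{proof}
Let $\varphi$ be the integrand. Then $\frac1n\mE_x\log\|\Pi_nu\|=\frac1n\sum_{t<n}\cL^t\varphi(x,u)$, which converges uniformly to $\int\varphi\diff\nu$. By \eqref{eq:distortion}, $\frac1n\mE_x\log\|\Pi_n\|$ has the same uniform limit. Integrating over $x$ identifies this limit as $\gamma_1$.

Choose $m$ such that $|\mE_x\log\|\Pi_mu\|-m\gamma_1|\le\epsilon m/2$ for all $x,u$. The increments of $\log\|\Pi_tu\|$ over successive intervals of length $m$ are bounded by $Km$, and their conditional means lie within $\epsilon m/2$ of $m\gamma_1$. Azuma's inequality completes the proof.
\end{proof}

\section{Collapse of the Lyapunov Spectrum}
\label{sec:collapse}
We now show that the hypothesis $\kappa(p)<2\sqrt2$ cannot be replaced by $\kappa(p)<\infty$. Only the notation of Section~\ref{sec:notation} is carried over, and all intervals consist of integers.

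\begin{thm}\label{thm:collapse}
Suppose $M_1,\dots,M_k$ is a returning family. There is a kernel $p$ on the same alphabet, with $\kappa(p)<\infty$, such that under every stationary law
\[
\log\chi(\Pi_n)=O\bigl((\log n)^2\bigr)\quad\text{almost surely.}
\]
In particular $\gamma_1=\dots=\gamma_d$.
\end{thm}

The process will maintain targets $H_1,H_2,\dots$ in $\Gamma$, where $H_j$ is revised about once every $T_j=100^jT_0$ steps. The product is steered towards $H_1$, which is moved towards $H_2$, and so on. Level $j$ cannot consult level $j+1$ directly, since it would then inherit its longer memory. It reads instead a message of fixed length, written into the frequencies of the letters. Over a time of order $T_j$ this needs a bias of order only $T_j^{-1/2}$. Messages are occasionally misread at every level, and the main task is to show that the damage does not grow from one level to the next.

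\subsection{Steering}
Enlarge $K_*$ so that $\chi(M_a)\le K_*$ for all $a$. Let $|G|$ be the word length on $\Gamma$ for the symmetric generating set $\{G\in\Gamma:\chi(G)\le2K_*\}$, and put $\dg(X,Y)=|XY^{-1}|$. Then $|M_a|\le1$ and $\log\chi(G)\le|G|\log(2K_*)$.

\begin{lemma}\label{lem:steer}
For each integer $r\ge1$ there are a finite set $F_r$ of non-empty words $w$ with $|M_w|\le r+2$, and a choice $w=w_r(X,Y)\in F_r$, such that
\begin{equation}\label{eq:steer}
\dg(M_wX,Y)\le\max\{1,\dg(X,Y)-r\}\qquad(X,Y\in\Gamma).
\end{equation}
There are also an integer $\ell\ge4$ and a choice of words $w=w_*(X,Y)$, of length exactly $\ell-3$, such that $\dg(M_wX,Y)\le\max\{\ell-1,\dg(X,Y)-4\}$. Both choices depend only on $XY^{-1}$.
\end{lemma}

\begin{proof}
The ball $\{|G|\le r+1\}$ has relatively compact image in $PGL(d,\R)$. So it contains finitely many elements $G_i$ such that each $G$ in the ball satisfies $\chi(G_i^{-1}G)\le2$ for some $i$. For each $i$ choose a non-empty word $w$ with $\chi(M_wG_i)\le K_*$, and let $F_r$ consist of these words. Then $|M_w|\le r+2$, and each $G$ in the ball has $|M_wG|\le1$ for some $w\in F_r$. To obtain \eqref{eq:steer}, write $XY^{-1}=GG'$ with $|G|\le r+1$ and $|G'|=(\dg(X,Y)-r-1)^+$.

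Let $m$ be the greatest length of a word of $F_1$, and put $\ell=m(m+4)+3$. Apply the rule $w_1$ repeatedly, and truncate after $\ell-3$ letters. At least $m+4$ words are completed, and fewer than $m$ letters remain. The final distance is at most $\max\{1,\dg(X,Y)-m-4\}+m$, as required.
\end{proof}

Fix $r=4\ell+6$. Choose $B\equiv1\pmod\ell$ with $2^B\ge|F_r|$, and encode the words of $F_r$ by distinct strings of $B$ bits. Unused strings are decoded as an arbitrary word of $F_r$. Three parameters remain, to be chosen in this order in Proposition~\ref{prop:peierls}: a number $A\ge1$, an integer $L_1\ge100A^2+210\ell r$ with $L_1\equiv1\pmod\ell$, and a number $0<\epsilon<1/k$. Put
\[
T_j=100^jBL_1\quad(j\ge0),\qquad L_j=100^{j-1}L_1,\quad \lambda_j=A/\sqrt{L_j}\quad(j\ge1).
\]
Thus $BL_j=T_{j-1}$ and $\sum_j\lambda_j\le1/9$.

\subsection{Construction of the Kernel}
The following definitions apply to every $\om\in\K^{\mathbb Z}$. Let $X_0=I$ and $X_t=M_{\om_t}X_{t-1}$ for $t\in\mathbb Z$.

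\emph{Level $0$.} A time $s$ is a \emph{$0$-tick} if $\om_{s-\ell}\cdots\om_s=1^\ell2$. A time $t$ is a \emph{frame time} if there is a last $0$-tick $s<t$ and $t-s\le T_0-\ell-1$. The frame times following $s$ are grouped into consecutive \emph{frames} of length $\ell$, starting at $s+1$. The first time in a frame is an \emph{odd coin}, and the second is an \emph{even coin}. A \emph{$j$-coin} is a coin with the parity of $j$. Let $\tau_0(t)$ be the last $0$-tick in $(t-T_0,t]$, or $t$ if there is none, and put $H_0(t)=X_{\tau_0(t)}$.

\emph{Levels $j\ge1$.} Each of these levels has a signal $\xi_j(t)\in\{0,1\}$, defined below, and a score
\[
S_j(t)=\frac{\ell}{\lambda_jL_j}\sum_{\substack{t-L_j<u\le t\\ u\text{ a $j$-coin}}}\Bigl(\one\{\om_u=1\}-\frac13-\sum_{\substack{1\le i<j\\ i\equiv j\ (\mathrm{mod}\ 2)}}\lambda_i\xi_i(u)\Bigr).
\]
At level $j$, a time $t$ is \emph{high} if $S_j(t)\ge1/2$. It is \emph{ready} if none of the $T_j$ preceding times is high, and it is a \emph{$j$-tick} if it is both ready and high. Distinct $j$-ticks are thus more than $T_j$ apart. The word \emph{received} for a $j$-tick $s$ is decoded from the $B$ bits $\one\{s+iL_j\text{ is high}\}$, $1\le i\le B$.

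If $(t-T_{j-1}-2T_j,\,t-T_{j-1}]$ contains a $j$-tick, let $s$ be the last one and $w$ the word received for it, and put
\[
\tau_j(t)=s,\qquad H_j(t)=M_wH_{j-1}(s).
\]
Otherwise put $\tau_j(t)=t-T_{j-1}$ and $H_j(t)=H_{j-1}(\tau_j(t))$. Each $\tau_j$, including $\tau_0$, is non-decreasing.

The word \emph{sent} for a $j$-tick $s$ is $w_r(H_{j-1}(s),H_{j+1}(s))$. For $1\le i\le B$, the signal $\xi_j$ equals the $i$-th bit of its code throughout $(s+(i-1)L_j,s+iL_j]$. None of these times is ready. We put $\xi_j=1$ at ready times, and $\xi_j=0$ at all remaining times.

\emph{The kernel.} If $t$ is a coin, the conditional probability that $\om_t=1$ is $\frac13+\sum\lambda_j\xi_j(t)$, where the sum runs over the $j\ge1$ with the parity of the coin. The other letters share the remaining probability equally.

At every other time one letter is \emph{prescribed}, and each of the others has probability $\epsilon$. The occurrence of one of these others is a \emph{fault}. Consider a frame that follows the $0$-tick $s$ and has its second coin at time $u$. Its prescribed letters spell $w_*(X_u,Y_s)$, followed by the letter $2$, where
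\[
Y_s=M_wX_s,\qquad w=w_r(X_s,H_1(s)).
\]
Outside the frames, the prescribed letter is $2$ if the preceding $\ell$ letters are all $1$, and is $1$ otherwise.

\begin{lemma}\label{lem:kernel}
These rules define a kernel $p$, and $\kappa(p)\le10^3A\sqrt B$.
\end{lemma}

\begin{proof}
The status of $t$ as a frame time or coin is determined by the preceding $2T_0$ letters, and $H_0(t)X_t^{-1}$ is determined by the letters in $(t-2T_0,t]$. We check by induction on $j\ge1$ that the following objects are well defined, in this order, as shift-invariant functions of the letters in the intervals shown:
\[
S_j(t):\ (t-T_j,t],\qquad H_j(t)X_t^{-1}:\ (t-5T_j,t],\qquad \xi_{j-1}(t):\ [t-6T_j,t)\quad(j\ge2).
\]
The score $S_j$ involves only signals $\xi_i$ with $i\le j-2$; this is the reason for having two kinds of coin. It therefore looks back at most $L_j+6T_{j-1}\le T_j$ steps. The target $H_j(t)$ involves $S_j$ at times later than $t-T_{j-1}-3T_j$, and $H_{j-1}$ at a time later than $t-3T_j$. Finally, $\xi_{j-1}(t)$ involves $S_{j-1}$, $H_{j-2}$ and $H_j$ at times in $[t-2T_{j-1},t)$. This completes the induction. It also shows that a prescribed letter is determined by the preceding $6T_1$ letters.

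Suppose two pasts share their last $n\ge6T_1$ letters. They can then give different probabilities only at a coin, and only through signals $\xi_j$ with $6T_{j+1}>n$. Since $T_{j+1}=10^4BL_j$, we obtain
\[
v_n\le3\sum_{j:\,6T_{j+1}>n}\lambda_j\le10^3A\sqrt{B/n}.\qedhere
\]
\end{proof}

\subsection{Errors and Their Correction}
Fix a stationary law of $p$. Put $\zeta_t=\one\{\om_t=1\}-p(1\mid\cdots\om_{t-2}\om_{t-1})$, and set $L_0=T_0$.

\begin{defn}
The \emph{cells} of level $j\ge0$ are the intervals $(mL_j,(m+1)L_j]$, $m\in\mathbb Z$. Such a cell is \emph{faulty} if it contains at least $L_j/T_0$ faults. It is \emph{noisy} if $j\ge1$ and the sum of $\zeta_t$ over the $j$-coins in some initial segment exceeds $A\sqrt{L_j}/(12\ell)$ in absolute value. A cell is \emph{bad} if it is faulty or noisy. A time $t$ is \emph{$j$-good} if no bad cell of level $j$ meets $(t-3T_j,t]$.
\end{defn}

\begin{lemma}\label{lem:cells}
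Any $n$ distinct cells, of any levels, are all noisy with probability at most $\eta_1^n$, and all faulty with probability at most $\eta_2^n$, where
\[
\eta_1=2\exp\bigl(-A^2/(576\ell^2)\bigr),\qquad \eta_2=e\,(k\epsilon)^{1/T_0}.
\]
\end{lemma}

\begin{proof}
For the first bound we may assume that all levels are positive. Fix the sign of the deviation in each cell, which can be done in $2^n$ ways. Stop each signed sum when it first exceeds its threshold, divide it by the square root of the length of its cell, and add the results. This gives a martingale whose increment at time $t$ is bounded by $c_t=\sum_{\Delta\ni t}|\Delta|^{-1/2}$, where $\Delta$ runs over the chosen cells. The cells containing $t$ have distinct levels, so $c_t^2\le(10/9)^2\sum_{\Delta\ni t}|\Delta|^{-1}$, and hence $\sum_tc_t^2\le2n$. If every threshold is exceeded, the martingale ends above $nA/(12\ell)$. Azuma's inequality gives the first bound.

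For the second, put $\theta_t=\sum_{\Delta\ni t}|\Delta|^{-1}$, so that $\theta_t\le1$ and $\sum_t\theta_t=n$. If all the cells are faulty, then $\Theta=\sum_t\theta_t\one\{\text{fault at }t\}\ge n/T_0$. A fault always has conditional probability at most $k\epsilon$. With $e^\mu=1/(k\epsilon)$, convexity gives $1+k\epsilon(e^{\mu\theta_t}-1)\le1+\theta_t$. Hence $\mE e^{\mu\Theta}\le e^n$, and Markov's inequality completes the proof.
\end{proof}

The next two lemmas are deterministic.

\begin{defn}
A time $t$ is a \emph{$0$-update with tick $s$} if $s=t-T_0$ is a $0$-tick and $(s,t]$ contains no fault. For $j\ge1$, it is a \emph{$j$-update with tick $s$} if $s=t-T_{j-1}$ is a $j$-tick. The \emph{damage} at level $j$ is
\[
z_j(t)=\begin{cases}
\dg(H_j(t-1),H_j(t))&\text{if $t$ is not a $j$-update},\\
0&\text{if $j=0$ and $t$ is a $0$-update},\\
\bigl(\dg(H_j(t-1),H_{j-1}(s))-r/2\bigr)^+&\text{if $j\ge1$ and $t$ is a $j$-update with tick $s$}.
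\end{cases}
\]
For an interval $I$ we write $z_j(I)=\sum_{t\in I}z_j(t)$.
\end{defn}

\begin{lemma}\label{lem:level}
Let $j\ge0$.
\begin{enumerate}
\item Distinct $j$-updates are at least $T_j$ apart, and for every $t$
\[
\dg(H_j(t-1),H_j(t))\le z_j(t)+2r\,\one\{t\text{ is a $j$-update}\}.
\]
\item If $t$ is $j$-good, then $(t-2T_j,t]$ contains a $j$-update, and $z_j(t)=0$ unless $t$ is itself a $j$-update.
\item If $t$ is a $j$-good $j$-update with tick $s$, and $h=H_{j+1}(s)$, then
\[
\dg(H_j(t),h)\le\max\bigl\{r/2-1,\ \dg(H_j(t-1),h)-r/2\bigr\}+z_j(t).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Level $0$.} Suppose no fault occurs after a $0$-tick $s$. Every frame then ends in the letter $2$, so no $0$-tick occurs during the frames. They are followed by $1^\ell2$, and the next $0$-tick is $s+T_0$. This gives the spacing of the updates. It also shows that, at an update $t$ with tick $s$, we have $H_0(t-1)=X_s$ and $H_0(t)=X_t$.

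A frame without faults changes the distance from the product to $Y_s$ from $D$ to at most $\max\{\ell-1,D+2-4\}+1=\max\{\ell,D-1\}$. Initially $D\le r+2$, and there are at least $r+2$ frames, followed by $\ell+1$ further letters. Hence $\dg(X_t,Y_s)\le2\ell+1=r/2-2$. This proves (a), and together with \eqref{eq:steer} it proves (c).

Any $T_0$ consecutive times without a fault include a $0$-tick. For otherwise the last $\ell+1$ of them would lie outside the frames, and the prescribed letters would produce one. So if $t$ is $0$-good, there is a $0$-tick in $(t-3T_0,t-2T_0]$. From then until time $t$, updates occur with period $T_0$, and $H_0$ is constant between them. This proves (b).

\emph{Levels $j\ge1$.} Part (a) follows from the definitions, since $r/2+(r+2)\le2r$. For the other parts we need the following fact.
\begin{quote}
$(*)$ If $W=(u-L_j,u]$ meets no bad cell of level $j$, and $\xi_j$ has a constant value $b$ on $W$, then $u$ is high if and only if $b=1$.
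\end{quote}
To prove it, we first count the $j$-coins in $W$. There are at most $2L_j/T_0$ faults in $W$. Consecutive $0$-ticks are $T_0$ apart unless a fault intervenes, so $W$ contains at most $1+3L_j/T_0$ of them. Cutting $W$ after each fault and each $0$-tick leaves at most $2+5L_j/T_0$ pieces. Each piece consists of consecutive frame times followed by at most $\ell+1$ other times. Its number of $j$-coins therefore differs by at most $3$ from its length divided by $\ell$. So the number $N$ of $j$-coins in $W$ satisfies
\[
|N-L_j/\ell|\le21L_j/L_1\le L_j/(10\ell).
\]
The summand of $S_j(u)$ at a $j$-coin $u'$ is $\zeta_{u'}+\lambda_jb$, plus a contribution from higher levels that lies in $[0,\lambda_j/99]$. The sum of the $\zeta_{u'}$ is a signed sum of at most three sums over initial segments of cells, so it contributes at most $1/4$ in absolute value to $S_j(u)$. Therefore
\[
0.9\,b-\tfrac14\le S_j(u)\le1.1\,(b+\tfrac1{99})+\tfrac14,
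\]
which proves $(*)$.

Now let $t$ be $j$-good, put $u=t-T_{j-1}-2T_j$, and suppose that $(u,u+2T_j]$ contains no $j$-tick. If some time in $(u,u+2T_j-L_j]$ were ready, then it and all later times up to $u+2T_j$ would be ready and not high. The signal would equal $1$ at these times, contradicting $(*)$. So no time in $(u,u+2T_j-L_j]$ is ready, and $\xi_j=0$ on $(u+T_{j-1},u+2T_j-L_j]$. By $(*)$, no time in $[u+T_{j-1}+L_j,\,u+2T_j-L_j]$ is high. This interval has length greater than $T_j$, so its last point is ready, which is a contradiction.

Hence $(u,u+2T_j]$ contains a $j$-tick, and $(t-2T_j,t]$ contains a $j$-update. If $t$ is not itself an update, the same tick defines $H_j(t-1)$ and $H_j(t)$. This proves (b).

In the situation of (c), $(*)$ shows that the word received is the word sent. So \eqref{eq:steer} gives $\dg(H_j(t),h)\le\max\{1,\dg(H_{j-1}(s),h)-r\}$. The definition of the damage gives $\dg(H_{j-1}(s),h)\le\dg(H_j(t-1),h)+r/2+z_j(t)$, and (c) follows.
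\end{proof}

The \emph{blocks} of level $j$ are the intervals $I=(u,u+T_j]$ with $u\in T_j\mathbb Z$. For such a block put
\[
\tilde I=(u-4T_j,\,u+T_j],\qquad I^\downarrow=(\tau_j(u),\,\tau_j(u+T_j)]\subset\tilde I .
\]
The intervals $I^\downarrow$ belonging to distinct blocks of one level are disjoint, since $\tau_j$ is monotone. The cells of level $j$ or $j-1$ that lie in $\tilde I$ are said to be \emph{attached} to $I$, and $I$ is \emph{calm} if none of them is bad. A block has at most $10^5B$ attached cells, and a cell is attached to at most $10$ blocks.

\begin{lemma}\label{lem:recursion}
Let $I$ be a block of level $j$. If $j=0$, then $z_0(I)\le2T_0$, and $z_0(I)=0$ when $I$ is calm. If $j\ge1$, then
\begin{align}
z_j(I)&\le z_{j-1}(I^\downarrow)+606r,\label{eq:always}\\
z_j(I)&\le\bigl(z_{j-1}(I^\downarrow)-1\bigr)^+\quad\text{when $I$ is calm.}\label{eq:calm}
\end{align}
\end{lemma}

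\begin{proof}
For $j=0$ use the bound $z_0(t)\le\tau_0(t)-\tau_0(t-1)$ and Lemma~\ref{lem:level}(b).

Let $j\ge1$ and $I=(u,u+T_j]$. If $\tau_j(t)=\tau_j(t-1)$, then $z_j(t)=0$. Otherwise
\begin{align*}
z_j(t)&\le\dg\bigl(H_j(t-1),H_{j-1}(\tau_j(t))\bigr)\\
&\le(r+2)\,\one\{\tau_j(t-1)\text{ is a $j$-tick}\}+\dg\bigl(H_{j-1}(\tau_j(t-1)),H_{j-1}(\tau_j(t))\bigr).
\end{align*}
On summing over $t\in I$, each $j$-tick is counted at most once. The interval $[\tau_j(u),\tau_j(u+T_j)]$ has length less than $3T_j$, so it contains at most $3$ ticks of level $j$ and at most $300$ updates of level $j-1$. Lemma~\ref{lem:level}(a) now gives \eqref{eq:always}.

Suppose $I$ is calm. Then all times in $[u,u+T_j]$ are $j$-good, and all times in $(u-3T_j,u+T_j]$ are $(j-1)$-good. By Lemma~\ref{lem:level}, either $z_j(I)=0$, or $I$ contains exactly one $j$-update $t'$ and $z_j(I)=z_j(t')$. In the latter case let $s'$ be the tick of $t'$. Since $t'-1$ is $j$-good, $s=\tau_j(t'-1)$ is the preceding $j$-tick. The target $H_j$ has a constant value $h$ on $[s+T_{j-1},t')$, and $(s,s']\subset I^\downarrow$. Consider
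\[
D(t)=\dg(H_{j-1}(t),h)-z_{j-1}((s,t]),\qquad s\le t\le s'.
\]
We have $D(s)\le r+2$. By Lemma~\ref{lem:level}(a), $D$ can increase only at $(j-1)$-updates, and then by at most $2r$. So $D(s+2T_{j-1})\le6r$.

As $s'-s>100T_{j-1}$, Lemma~\ref{lem:level}(b) provides at least $49$ updates of level $j-1$ in $(s+2T_{j-1},s']$. Every such update $t$ has its tick in $[s+T_{j-1},t')$, where $H_j=h$. By Lemma~\ref{lem:level}(c) it satisfies $D(t)\le\max\{r/2-1,D(t-1)-r/2\}$. It follows that $D(s')\le r/2-1$, and hence
\[
z_j(t')=\bigl(\dg(h,H_{j-1}(s'))-r/2\bigr)^+\le\bigl(z_{j-1}((s,s'])-1\bigr)^+.\qedhere
\]
\end{proof}

\subsection{Growth of the Products}

\begin{prop}\label{prop:peierls}
The parameters $A,L_1,\epsilon$ can be chosen so that, under every stationary law, every block $I_*$ of every level $J$ satisfies $\mP\{z_J(I_*)\ge y\}\le e^{-y}$ for all $y\ge1$.
\end{prop}

\begin{proof}
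Suppose $z_J(I_*)\ge y$. Put $\cU_J=\{I_*\}$. Given $\cU_j$ with $j\ge1$, let $\cU_{j-1}$ consist of the blocks of level $j-1$ that have positive damage $z_{j-1}$ and lie in $\tilde I$ for some $I\in\cU_j$. Let $\cU=\bigcup_j\cU_j$, and let $n_j$ be the number of blocks of $\cU_j$ that are not calm. Lemma~\ref{lem:recursion} and the disjointness of the intervals $I^\downarrow$ give
\[
\sum_{I\in\cU_j}\bigl(z_j(I)+1\bigr)\le\sum_{I\in\cU_{j-1}}z_{j-1}(I)+(606r+1)n_j\qquad(j\ge1).
\]
For $j=0$ the left side is at most $(2T_0+1)n_0$. When we add these inequalities, the damage below level $J$ cancels, and we are left with
\begin{equation}\label{eq:peierls}
y+|\cU|\le C_1N_1+C_2N_2 .
\end{equation}
Here $N_1$ and $N_2$ count the noisy and the faulty cells attached to blocks of $\cU$, and
\[
C_1=10(606r+1),\qquad C_2=C_1+10(2T_0+1).
\]
We have used the fact that no noisy cell is attached to a block of level $0$.

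Each $\tilde I$ contains $500$ blocks of the level below. So there are at most $2^{500n}$ possibilities for $\cU$ with $|\cU|=n$. For any one of them, \eqref{eq:peierls} requires $N_i\ge(y+n)/(2C_i)$ for $i=1$ or $i=2$. By Lemma~\ref{lem:cells} and a union bound over sets of attached cells,
\[
\mP\{z_J(I_*)\ge y\}\le\sum_{n\ge1}2^{(500+10^5B)n}\sum_{i=1}^2\eta_i^{(y+n)/(2C_i)},
\]
provided $\eta_1,\eta_2\le1$. The right side is at most $e^{-y}$ if $\eta_i^{1/(2C_i)}\le2^{-502-10^5B}$ for $i=1,2$.

The numbers $\ell$, $B$ and $C_1$ do not depend on the three parameters, so the condition for $i=1$ holds when $A$ is large. We then fix $L_1$, which determines $T_0$ and $C_2$. The condition for $i=2$ now holds when $\epsilon$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Take the kernel of Lemma~\ref{lem:kernel}, with the parameters of Proposition~\ref{prop:peierls}. The interval $(-3T_J,T_J]$ contains at most $5\cdot100^J$ blocks of level at most $J$. Since $100e^{-5}<1$, the Borel--Cantelli lemma shows that almost surely, for all large $J$, each of these blocks has damage at most $5J$.

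Take such a $J$, and let $0\le t\le T_J$. We have $\dg(X_t,H_0(t))\le T_0$. For $1\le j\le J$ we have $\tau_j(t)>t-201T_{j-1}$, so Lemma~\ref{lem:level}(a) gives
\[
\dg(H_{j-1}(t),H_j(t))\le(r+2)+402r+z_{j-1}\bigl((t-201T_{j-1},t]\bigr)\le404r+1010J.
\]
Thus $\dg(X_t,H_J(t))=O(J^2)$, uniformly for $0\le t\le T_J$. Also $\dg(H_J(0),H_J(t))\le2r+5J$. Hence $|\Pi_t|=\dg(X_t,X_0)=O(J^2)$ for $0\le t\le T_J$, which is the required bound on $\log\chi(\Pi_t)$. Finally $\gamma_1-\gamma_d=\lim_n\frac1n\mE\log\chi(\Pi_n)=0$, by bounded convergence.
\end{proof}

We finish with dimension two. A family in $SL(2,\R)$ is \emph{uniformly hyperbolic} if the norms of its products grow exponentially in their length, uniformly over all words. Such a family has $\gamma_1>0$ under every stationary process. Generically, no other family keeps a positive exponent under all kernels with $\kappa(p)<\infty$.

\begin{cor}\label{cor:sl2}
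Let $k\ge2$. There is an open dense subset of $SL(2,\R)^k$ in which every family either is uniformly hyperbolic or has both of the following properties:
\begin{enumerate}
\item $\gamma_1>0$ for every kernel with $\kappa(p)<2\sqrt2$;
\item there is a kernel with $\kappa(p)<\infty$ all of whose stationary laws have $\gamma_1=0$.
\end{enumerate}
\end{cor}

\begin{proof}
The uniformly hyperbolic families form an open set. By a theorem of Avila (see \cite[Section 1]{ABY}), its complement is the closure of the open set $\mathcal E$ of families that have an elliptic product. The trace of such a product is a non-constant analytic function of the family. Hence a dense subset of $\mathcal E$ consists of families that have an elliptic product of infinite order and satisfy $M_1M_2\ne M_2M_1$. By Theorems~\ref{thm:contraction} and~\ref{thm:collapse}, it suffices to show that all families near one of these are strongly irreducible, contracting and returning.

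After a conjugation, the closure of the semigroup of such a family contains $SO(2)$ and a matrix outside $SO(2)$. It therefore contains $SO(2)\operatorname{diag}(\sigma^n,\sigma^{-n})SO(2)$ for some $\sigma>1$ and all $n\ge1$. In particular, there are two hyperbolic products with four distinct eigendirections. This is an open condition, and it implies strong irreducibility and contraction.

By compactness there is also a finite set $W$ of words such that every unit vector $u$ has $\|M_wu\|<1/3$ for some $w\in W$. This too is an open condition. Given $G\in SL(2,\R)$, apply it to the direction of the major axis of the image of the unit circle under $G$. We obtain $\|M_wG\|\le\|G\|/3+\|M_w\|/\|G\|$, which is at most $\|G\|/2$ whenever $\|G\|^2\ge6\max_{w\in W}\|M_w\|$. Iterating this step shows that the family is returning.
\end{proof}

\begin{rmk}
For a strongly irreducible, contracting and returning family, let $\kappa_c$ be the infimum of $\kappa(p)$ over the kernels that have a stationary law with $\gamma_1=\gamma_2$. We have shown that $2\sqrt2\le\kappa_c<\infty$. Our upper bound depends on the family, and we do not claim that the lower bound is optimal. The value of $\kappa_c$, and whether it varies with the family, remain open.
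\end{rmk}

\end{document}
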